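# ON THE INADMISSIBILITY OF LIKELIHOOD RATIO TESTS FOR CONSTANT MEAN AND FOR ONE VARIANCE COMPONENT

Claude

*Autonomous unpublished manuscript*

The $B$ test of Barry and Hartigan decides whether a regression function is constant by maximizing the restricted likelihood of a normal variance component. We ask whether such a test can be beaten in its own model. With one variance component, some degrees of freedom for pure error and any positive critical value, the test is admissible among invariant tests only when it reduces to the $F$ test. Otherwise an integrated likelihood ratio test of the same size is more powerful at every alternative.

For $B$ itself, with equally spaced points and a fixed positive critical value, the defect persists in large samples. A single test of the same size is more powerful against every Brownian alternative. As the required type II error tends to zero, it needs asymptotically at most $4/\pi^2$ times as many observations. It also detects fixed functions of Sobolev smoothness greater than $1/4$ at the optimal adaptive rate, which $B$ misses by a power of the sample size. The mixing distributions in the improved tests are shown to exist but are not computed.

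## 1. Introduction and summary.

Suppose that $y_i=F(x_i)+e_i$, $i=1,\dots,n+1$, with independent $N(0,v)$ errors. Barry and Hartigan (1990) model $F$ as an unknown constant plus a Brownian motion of variance rate $v_1$, and test $v_1=0$ by the maximized restricted likelihood ratio $B$. They derive its limiting null distribution, and their simulations favor it over five competitors.

The same construction is a standard test for a variance component or a spline term [Yanagimoto and Yanagimoto (1987), Crainiceanu and Ruppert (2004)]. Davis, Chen and Dunsmuir (1995) study it as a test for a moving average unit root. The known optimality results concern other tests, which are best at one alternative, near the null or far from it [Spjøtvoll (1967), Nyblom and Mäkeläinen (1983), Westfall (1989)]. None of these results says whether some test beats the likelihood ratio test everywhere.

Theorem 1 shows that such a test usually exists. It applies at every positive critical value when the design has degrees of freedom for pure error and at least two distinct positive eigenvalues. Thus it covers every unbalanced one-way layout with three or more groups. It also covers every critical value tabulated by Barry and Hartigan for sample sizes of 10 or more. The reason is geometric. The normals to the critical surface of a maximized likelihood are extreme rays of a certain cone, whereas those of an integrated likelihood are averages of such rays.

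Theorem 2 shows that the loss can be substantial. Take equally spaced points and a fixed positive critical value. For all large $n$ there is a test $B^*$, with exactly the size of $B$, that is more powerful for every $v_1>0$. For fixed $v_1/v$, the type II errors $\beta^*$ and $\beta$ of the two tests satisfy

$$
-\log\beta^*\sim\frac14\sqrt{\frac{nv_1}{v}},\qquad -\log\beta\le\frac{1+o(1)}{2\pi}\sqrt{\frac{nv_1}{v}} .
$$

The first exponent is the best possible. In the sense of Hodges and Lehmann (1956), $B$ therefore needs at least $\pi^2/4\approx2.47$ times as many observations as $B^*$. Against fixed $F$ in a Sobolev ball of smoothness $s>1/4$, $B^*$ detects departures of order $(\sqrt{\log\log n}/n)^{2s/(4s+1)}$, while $B$ can miss departures of order $n^{-s/(2s+1)}$.

We prove inadmissibility by showing that a test is not Bayes. This method is classical; see Marden and Perlman (1980), Brown and Marden (1989) and, for unit root tests, Ploberger (2008). The test $B^*$ includes a partial sum statistic of the kind used by J. Fan (1996) and Spokoiny (1996). Adding such a statistic at little cost in size is the power enhancement principle of Fan, Liao and Yao (2015). Here the inadmissibility of $B$ pays that cost in full, so that in finite samples the size is unchanged and no power is lost anywhere in the model.

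We give no numerical value for the gain at moderate power, and it may be small. Section 2 sets out the statistics, Section 3 treats a fixed design and Section 4 treats large samples.

NOTE. Unmarked sums and products over $r$ run from 1 to $n$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. The test statistic.

Let $y$ be normal, with mean in a given linear space and covariance $v(I+K\Sigma)$. Here $\Sigma$ is known and nonnegative definite, and $v>0$ and $K\ge0$ are unknown. We test $K=0$. There is an orthonormal basis of residual contrasts for which

$$
Z_r\sim N\bigl(0,v(1+K\lambda_r)\bigr)\ \text{independently},\qquad \lambda_1\ge\dots\ge\lambda_n\ge0 .
$$

We say that there are degrees of freedom for pure error if $\lambda_n=0$.

A test is *invariant* if it depends only on $Z/\|Z\|$. Its power then depends only on $K$. Put $Y_r=nZ_r^2/\|Z\|^2$. The likelihood ratio based on $Z/\|Z\|$ is

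$$
L_K=\prod(1+K\lambda_r)^{-1/2}\Bigl(\frac1n\sum\frac{Y_r}{1+K\lambda_r}\Bigr)^{-n/2}, \tag{1}
$$

and the restricted likelihood ratio statistic is $B=\sup_K2\log L_K$. For a critical value $t>0$, let $A=\{B\le t\}$ and $\beta(K)=P_K(A)$.

Let $\mu_1>\dots>\mu_q$, $q\ge2$, be the distinct eigenvalues, with multiplicities $n\rho_1,\dots,n\rho_q$. Let $T_j$ be the share of $\|Z\|^2$ belonging to $\mu_j$, and write $T=(T_1,\dots,T_{q-1})$. Then

$$
L_K=d(K)\bigl(1-\langle w(K),T\rangle\bigr)^{-n/2},\qquad
w_j(K)=\frac{K(\mu_j-\mu_q)}{1+K\mu_j},
$$

where $d(K)=\prod_{j<q}(1-w_j)^{n\rho_j/2}$. Define

$$
h_K=\frac{(1-\langle w(K),T\rangle)^{-n/2}-1}{w_1(K)},\qquad h_\pi=\int h_K\,\pi(dK).
$$

Where $T_q>0$, both $L_K$ and $h_K$ extend to jointly continuous functions of $T$ and $K\in[0,\infty]$. If $\lambda_n=0$, then $L_\infty=0$.

For a probability $\pi$ on $[0,\infty]$, we call the test that rejects when $h_\pi>\kappa$ an *integrated likelihood ratio test*. Mass at 0 contributes the score statistic. Mass at $\infty$ contributes a function of the $F$ ratio if $\lambda_n=0$, and of von Neumann's ratio in the equally spaced Brownian model.

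We describe a competing test by its acceptance probability $\psi$. If $E_0\psi=\beta(0)$, then

$$
E_K\psi-\beta(K)=d(K)w_1(K)\,E_0[(\psi-1_A)h_K]. \tag{2}
$$

We shall use the following case of the minimax theorem [K. Fan (1953)]. Let a real function on a product of two convex sets be affine in each variable. If one set is compact and the function is continuous in that variable, then infimum and supremum may be interchanged.

## 3. Inadmissibility for a fixed design.

**THEOREM 1.** *Let $t>0$ and $P_0(B>t)>0$. Suppose that either*

(i) *$\lambda_n=0$ and $q\ge3$, or*

(ii) *$\lambda_n>0$, $q\ge4$, and $\{B>t\}$ is not almost surely equal to $\{2\log L_\infty>t\}$.*

*Then some integrated likelihood ratio test has the same size as the test $B>t$ and strictly greater power for every $K>0$.*

If $q=2$, the test is the $F$ test and is uniformly most powerful invariant. If the two regions in (ii) coincide, it is the unique most powerful invariant test against $K=\infty$. In both cases it is admissible among invariant tests. Only the case $q=3$, $\lambda_n>0$ is left open.

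In a one-way layout with group sizes $n_i$ and total $N$, the positive eigenvalues are those of $\operatorname{diag}(n_i)-(n_in_j/N)$. They are equal only if all products $n_in_j$, $i\ne j$, are equal. So (i) holds for every unbalanced layout with at least three groups.

The last condition in (ii) holds whenever

$$
t<n\log\Bigl(\frac1n\sum\lambda_r\Bigr)-\sum\log\lambda_r. \tag{3}
$$

To see this, take $Y_r$ proportional to $1+K_0\lambda_r$. By the inequality of the means, $K_0$ is the only maximizer of (1) on $[0,\infty]$. As $K_0$ runs from 0 to $\infty$, the value of $B$ runs continuously from 0 to the right side of (3). Near a point with $B=t$ there is therefore an open set on which $B>t>2\log L_\infty$. For the equally spaced Brownian model the right side of (3) is $n\log\{(n+2)/6\}+\log(n+1)$, which exceeds 7 for $n\ge9$.

The proof rests on a lemma that will be used again in Section 4.

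**LEMMA 1.** *Let $w_j(K)=c_jK/(1+K\mu_j)$, $1\le j\le k$, with $c_j,\mu_j>0$ and at least three distinct $\mu_j$. Extend $\bar w=w/w_1$ continuously to $[0,\infty]$. Let $O\subset\mathbb R^k$ be open, let $g$ be differentiable, and put*

$$
R=\{y\in O:\langle w(K),y\rangle>g(K)\text{ for some }0<K<\infty\}.
$$

*Suppose there is a contact point, that is, a point $y_0\in O\setminus R$ with $\langle w(\hat K),y_0\rangle=g(\hat K)$ for some $0<\hat K<\infty$. Let $h$ be continuously differentiable on $O$, with*

$$
\nabla h(y)=\int\bar w(K)\gamma(K,y)\,\pi(dK),
$$

*where $\gamma>0$ and $\pi$ is a nonzero positive measure on $[0,\infty]$. Then there is no $\kappa$ such that $h\ge\kappa$ on $R$ and $h\le\kappa$ on $O\setminus R$.*

PROOF. Suppose there is. Then $y_0$ is a local minimum of $h$ on the half-space $\langle w(\hat K),y\rangle\ge g(\hat K)$. Hence

$$
\nabla h(y_0)\ \text{is a multiple of}\ w(\hat K). \tag{4}
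$$

Choose three distinct values $\mu,\mu',\mu''$ among the $\mu_j$. By partial fractions there is a vector $\zeta$ with

$$
\langle\zeta,w(K)\rangle=\frac{K(K-\hat K)^2}{(1+K\mu)(1+K\mu')(1+K\mu'')}.
$$

Thus $\langle\zeta,\bar w(K)\rangle$ vanishes at $\hat K$ and is positive elsewhere on $[0,\infty]$. By (4), $\pi$ is concentrated at $\hat K$.

It follows that, near $y_0$, $h$ is a strictly increasing function of $\langle w(\hat K),y\rangle$. Nearby points below the hyperplane $\langle w(\hat K),y\rangle=g(\hat K)$ have $h<\kappa$, so they lie outside $R$. Since $R$ is open, nearby points on the hyperplane also lie outside $R$.

At each such point on the hyperplane, $\langle w(K),y\rangle-g(K)$ is greatest at $\hat K$, and so $\langle w'(\hat K),y\rangle=g'(\hat K)$. Hence $w'(\hat K)$ is a multiple of $w(\hat K)$. This is impossible, because $w_j'/w_j=1/\{K(1+K\mu_j)\}$. □

PROOF OF THEOREM 1. By convexity, $0\le h_K\le T_q^{-n/2}-1$. If $\lambda_n>0$, the $h_K$ are uniformly bounded. If $\lambda_n=0$, the upper bound equals $h_\infty$, and $A$ is bounded away from the face $T_q=0$, because $L_K\to\infty$ uniformly on that face.

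In both cases $1_A$ belongs to the convex set $\Psi$ of functions $\psi(T)$ satisfying

$$
0\le\psi\le1,\qquad E_0\psi=\beta(0),\qquad E_0\bigl[\psi\sup_Kh_K\bigr]<\infty.
$$

For $\psi\in\Psi$, the quantity $E_0[(\psi-1_A)h_\pi]$ is continuous in $\pi$. Hence

$$
V:=\inf_{\psi\in\Psi}\max_KE_0[(\psi-1_A)h_K]
=\max_\pi\inf_{\psi\in\Psi}E_0[(\psi-1_A)h_\pi]\le0 .
$$

Let $\pi$ attain the maximum on the right. Since $h_K\ge0$, the map $\psi\mapsto E_0[\psi h_K]$ is weakly lower semicontinuous. A weak limit $\psi^*$ of a minimizing sequence therefore lies in $\Psi$ and attains the infimum on the left. It then minimizes $E_0[\psi h_\pi]$ over $\Psi$.

The gradient of $h_\pi$ does not vanish, so its level sets are null. The Neyman–Pearson argument gives $\psi^*=1\{h_\pi\le\kappa\}$ almost surely. By (2), it remains to show that $V<0$.

Suppose $V=0$. Then $1_A$ also minimizes $E_0[\psi h_\pi]$. The set $A$ is convex and contains all points near the vertex $T_q=1$, where $B=0$. By continuity there is therefore a $\kappa$ such that, throughout the open simplex $O$,

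$$
h_\pi\le\kappa\ \text{on }A,\qquad h_\pi\ge\kappa\ \text{off }A. \tag{5}
$$

The complement of $A$ has the form $R$ of Lemma 1, with $g=1-e^{-t/n}d^{2/n}$. By hypothesis, some point of $O$ has $B>t>2\log L_\infty$. Join it by a segment to a point of $O$ with $B<t$. Along the segment $2\log L_\infty<t$, and somewhere $B=t$. That point is a contact point. Also

$$
\nabla h_\pi=\frac n2\int\bar w(K)\bigl(1-\langle w(K),T\rangle\bigr)^{-n/2-1}\pi(dK).
$$

For $q\ge4$, Lemma 1 now contradicts (5).

THE CASE $q=3$, $\mu_3=0$. Here (4) still holds at every contact point, but it is only one equation. We obtain a contradiction by continuing that equation analytically.

Put $\sigma=1/K$. Points $T$ correspond one-to-one to the monic quadratics

$$
P(\sigma)=(\sigma+\mu_1)(\sigma+\mu_2)\bigl(1-\langle w,T\rangle\bigr).
$$

The inequality $2\log L_K\le t$ becomes $P(\sigma)\ge G(\sigma)$, where

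$$
G(\sigma)=e^{-t/n}\prod_{j=1}^3(\sigma+\mu_j)^{1-\rho_j}.
$$

At a contact point with $\hat K=1/s$, the quadratic touches $G$ at $s$, so it equals

$$
P_s(\sigma)=G(s)+G'(s)(\sigma-s)+(\sigma-s)^2 .
$$

Write $k=1/(\sigma+\mu_2)$ and $\nu=n/2+1$. Taking the determinant of the two vectors in (4) gives

$$
I(s):=\int_{[0,\infty]}k(\sigma-s)\{k^2P_s(\sigma)\}^{-\nu}\,\pi'(d\sigma)=0, \tag{6}
$$

where $\pi'=\{k(\sigma+\mu_1)\}^\nu\pi$ is finite and nonzero. The integrand is 1 at $\sigma=\infty$. The function $I$ continues analytically along any path that avoids the points $-\mu_j$ and on which $P_s$ has no root in $[0,\infty)$.

*Step 1: $I$ vanishes on an interval.* For each small $T_1>0$, we have $B<t$ when $T_2$ is small and $B>t$ when $T_3$ is small. So there is a contact point with that value of $T_1$.

Let $T_1\downarrow0$ along a subsequence on which these points converge. The corresponding values of $s$ are distinct, because $s$ determines the point. Since $L_0=1$ and $L_\infty=0$, they accumulate at some $\hat s\in(0,\infty)$. In the limit,

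$$
P_{\hat s}(\sigma)=(\sigma+\mu_1)(\sigma+\mu_2T_3)\ge G(\sigma)\quad(\sigma\ge0),\qquad 0<T_3<1 .
$$

Thus $I$ is analytic near $\hat s$ and vanishes identically there. Also $G''(\hat s)\le2$.

*Step 2: continuation toward zero.* Put $z_j=1/(\hat s+\mu_j)$, $z_0=1/(\hat s+\mu_2T_3)$ and $\phi=\log(G/P_{\hat s})$. At $\hat s$ we have $\phi=\phi'=0$ and $\phi''\le0$. Consider the functional

$$
f\mapsto\sum_{j=1}^3(1-\rho_j)f(z_j)-f(z_1)-f(z_0).
$$

It sends $1,z,z^2,z^3$ to $0,0,-\phi'',\phi'''/2$. Apply it to $(z-z_1)(z-z_0)^2$. We obtain, at $\hat s$,

$$
\frac{G'''}{G}=\phi'''+3(z_0+z_1)\phi''
=2\sum_{j=2}^3(1-\rho_j)(z_j-z_1)(z_j-z_0)^2-(z_0-z_1)\phi''>0 .
$$

The exponents in $G$ sum to 2, so $G'''/G=O(\sigma^{-6})$ at infinity. Hence $\prod_j(\sigma+\mu_j)^3\,G'''/G$ is a polynomial of degree at most 3. Its signs at $-\mu_1,-\mu_2,0,\hat s$ are $+,-,+,+$, so it is positive on $[0,\hat s]$.

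Therefore $G''<2$ on $(0,\hat s)$. For $0<s\le\hat s$, Taylor's theorem gives $P_s(\sigma)>G(\sigma)\ge0$ when $0\le\sigma<s$. Clearly $P_s(\sigma)>0$ when $\sigma\ge s$. Thus $I=0$ on $(0,\hat s]$.

*Step 3: continuation around zero.* Let $s=\varepsilon e^{i\varphi}$, $0\le\varphi\le\pi$, with $\varepsilon$ small. The function

$$
E(s)=G(s)/G'(s)=s/(1-\rho_3)+O(s^2)
$$

is analytic near 0 and real on the real axis. Also $|G'|\to\infty$ and $\arg G'=-\rho_3\varphi+o(1)$ as $\varepsilon\to0$. The two roots of $P_s$ are

$$
-G'\{1+o(1)\}\qquad\text{and}\qquad-(E-s)-\frac{E^2}{G'}\{1+o(1)\}.
$$

The first is not in $[0,\infty)$. The second could be there only if $\varphi=\pi+o(1)$. But then $\operatorname{Im}(E-s)\ge0$ and $E^2/G'$ has argument $\pi\rho_3+o(1)$, so this root has negative imaginary part. Hence $I=0$ along the semicircle.

*Step 4: continuation toward $-\mu_2$.* On the upper side of $(-\mu_2,0)$ we have $G=e^{i\theta}G_0$, with $G_0>0$ and $\theta=\pi(1-\rho_3)\in(0,\pi)$. For $\sigma\ge0$, $P_s(\sigma)$ is then a positive number plus a real multiple of $e^{i\theta}$, so it is nonzero. Hence $I=0$ on this segment.

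As $s\downarrow-\mu_2$, we have $G_0(s)\to0$ and $x:=G_0'(s)\to\infty$. Uniformly in $\sigma$, the integrand of (6) is $(1+e^{i\theta}xk)^{-\nu}\{1+o(1)\}$. Define

$$
J(z)=\int(1+zk)^{-\nu}\,d\pi'.
$$

Since $x$ takes every large value, (6) gives $J(e^{i\theta}x)=o\{J(x)\}$ as $x\to\infty$.

The functions $z\mapsto J(zx)/J(x)$ are analytic and locally uniformly bounded on the plane cut along $(-\infty,0]$. They tend to zero on the ray $\arg z=\theta$. By Vitali's theorem they tend to zero at $z=1$, where they all equal 1. This contradiction completes the proof. □

## 4. Power comparisons when $n$ is large.

The eigenvalues may now depend on $n$. We assume that, for some $p>1$,

$$
c\le r^p\lambda_r\le C\quad(1\le r\le n),\qquad
r^p\lambda_r\to1\quad\text{when }r\to\infty,\ r/n\to0. \tag{7}
$$

In the equally spaced Brownian model the $Z_r$ are cosine coefficients, and we may take

$$
K=\frac{(n+1)v_1}{\pi^2v},\qquad
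\lambda_r=\frac{\pi^2}{4(n+1)^2\sin^2\{\pi r/(2n+2)\}}.
$$

Thus (7) holds with $p=2$.

After rescaling $K$, it also holds with $p=2k$ when the $k$th differences of $F$ are i.i.d. centered normal and the null hypothesis is a polynomial of degree less than $k$. In that model the $1/\lambda_r$ are proportional to the eigenvalues of the covariance matrix of the differenced errors. This matrix differs by bounded rank from the $k$th power of the matrix for $k=1$, and its least eigenvalue is at least $cn^{-2k}$. Interlacing then gives (7).

Put

$$
u=\int_0^\infty\frac{dz}{1+z^p}=\frac{\pi/p}{\sin(\pi/p)},\qquad S_j=\sum_{r\le j}(Y_r-1),
$$

$$
\mathcal C_M=\bigl\{|S_j|\le M\sqrt{j\log\log(16j)}\ \text{for all }j\le n\bigr\}.
$$

**THEOREM 2.** *Assume (7), and let the critical values $t_n$ lie in a compact subinterval of $(0,\infty)$. There are constants $c,M>0$ and, for all large $n$, a test $B^*$ of the form*

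$$
\text{reject if }\ h_\pi>\kappa\ \text{ or }\ Y\notin\mathcal C_M,
$$

*with $\pi$ and $\kappa$ depending on $n$, that has the same size as the test $B>t_n$ and has the following properties. Its type II error is denoted by $\beta^*(K)$.*

(a) *For every $K>0$,*

$$
\beta^*(K)\le\{1-c\min(K,1)\}\,\beta(K).
$$

(b) *If $K\to\infty$ and $K/n^p\to0$, then*

$$
-\log\beta^*(K)\sim\tfrac12(p-1)uK^{1/p},\qquad
-\log\beta(K)\le\{\tfrac12(p-1)^{1-1/p}+o(1)\}K^{1/p}.
$$

*No test of the same size has a larger leading constant than $B^*$.*

(c) *Suppose instead that the $Z_r$ are independent $N(\sqrt v\,\theta_r,v)$. For fixed $s>1/4$ and $L>0$, let*

$$
\Theta(\Delta)=\Bigl\{\theta:\sum r^{2s}\theta_r^2\le nL^2,\ \sum\theta_r^2\ge n\Delta^2\Bigr\}.
$$

*If $\Delta=C'(\sqrt{\log\log n}/n)^{2s/(4s+1)}$ with $C'$ large enough, the least power of $B^*$ on $\Theta(\Delta)$ tends to 1. If $\Delta=c'n^{-s/(2s+1)}$ with $c'$ small enough, the least power of $B$ on $\Theta(\Delta)$ stays bounded away from 1.*

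By (b), $B$ needs a value of $K$ asymptotically at least $(p-1)u^p$ times as large to match the error of $B^*$. This factor is $\pi^2/4$ for $p=2$ and $3\pi^4/64\approx4.57$ for $p=4$, and it tends to infinity with $p$.

In the Brownian model, the limit theorem of Barry and Hartigan shows that the condition on $t_n$ holds at every fixed level below the limiting probability of a positive statistic, which they estimate as 0.35. The rate attained in (c) is the optimal one for tests that adapt to $s$ [Spokoiny (1996), Ingster and Suslina (2003)].

PROOF. We begin with some estimates, valid for large $n$ and uniformly in $K\in[0,\infty]$. From now on let $w_r=K\lambda_r/(1+K\lambda_r)$ and $m=\min(K^{1/p},n)$. Let $a_r$ be proportional to $1/(1+K\lambda_r)$, with $\sum a_r=n$, and put $b_r=a_n-a_r$. Then (1) reads

$$
2\log L_K=-D-n\log(1-X/n), \tag{8}
$$

where

$$
D=\sum(a_r-1-\log a_r),\qquad X=\sum b_r(Y_r-1)=\sum_{j<n}(b_j-b_{j+1})S_j .
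$$

The $b_r$ are nonincreasing. From (7),

$$
a_n\le C,\qquad a_r\le C(r/m)^p,\qquad b_r\le a_nw_r\le C\min(1,Kr^{-p}).
$$

Hence $\sum b_r\le Cm$ and $\sum(a_r-1)^2\le\sum b_r^2\le Cm$. Also $D\le CK$, and $D\ge cm$ when $m$ is large. If $m\to\infty$ and $m/n\to0$, Riemann sums give

$$
a_n\to1,\quad \sum w_r\sim um,\quad \sum\log(1+K\lambda_r)\sim pum,\quad D\sim(p-1)um. \tag{9}
$$

By the law of the iterated logarithm, $\inf_nP_0(\mathcal C_M)\to1$ as $M\to\infty$. On $\mathcal C_M$ we have $|S_j|\le CMj^{2/3}$. Hölder's inequality and (8) then give, for large $n$,

$$
|2\log L_K+D|\le CMm^{2/3}\quad\text{on }\mathcal C_M. \tag{10}
$$

The next lemma, proved at the end of the section, says that $B$ tolerates a proportional excess in the low frequencies.

**LEMMA 2.** *Let $Z_r=\theta_r+\sigma_r\xi_r$, with $\xi_r$ independent $N(0,1)$. There is $\delta_1\in(0,1)$ such that, in each of the following cases, the probability of $A$ is bounded away from zero for large $n$:*

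(i) *$\theta=0$ and $1\le\sigma_r^2\le1+\delta_1$, uniformly in the $\sigma_r$;*

(ii) *$\theta=0$, $1\le\sigma_r^2\le p'$ for a fixed $p'<p$, and $\sum(\sigma_r^2-1)=o(n)$;*

(iii) *$\sigma_r=1$, $\theta_k^2=\delta_1k$ for one index $k\to\infty$, and the other $\theta_r$ are zero.*

We combine this with a change of measure. Let $Q$ and $P$ be centered product normal laws with variances $\sigma_r^2$ and $\sigma_r^2/\tau_r$. Under $Q$, the variable $\log(dQ/dP)$ has mean $\frac12\sum(\tau_r-1-\log\tau_r)$ and variance $\frac12\sum(\tau_r-1)^2$. If $Q(A)\ge c$ and this variance is at most $Cm$, Chebyshev's inequality gives

$$
P(A)\ge c\exp\Bigl\{-\tfrac12\sum(\tau_r-1-\log\tau_r)-C\sqrt m\Bigr\}. \tag{11}
$$

Give $P$ the variances $1/a_r$, so that $P(A)=\beta(K)$. Choose $c_0\in(0,1)$ so that $a_r\le1/4$ for $r\le c_0m$. Take $\sigma_r^2=1+\delta_1$ for these $r$ and $\sigma_r^2=1$ for the rest. The sum in (11) is then at most $D-\delta_1\lfloor c_0m\rfloor/4$. By Lemma 2(i),

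$$
\beta(K)\ge c\exp(-D/2+cm).
$$

In particular, $\beta$ is bounded away from zero on bounded intervals. Together with (10), this yields

$$
L_K/\beta(K)\le C\exp(CMm^{2/3}-cm)\quad\text{on }\mathcal C_M. \tag{12}
$$

PROOF OF (a). Write $\omega(K)=\min(K,1)\beta(K)$. All acceptance functions below satisfy $E_0\psi=\beta(0)$.

*Step 1: the cost of rejecting outside $\mathcal C_M$.* The size of $B$ is bounded away from zero, since $2\log L_1\ge cY_1-C$ by (8). Fix $M_0$ such that $P_0(\mathcal C_{M_0}^c)$ is less than half the size. For large $M\ge M_0$, define

$$
\psi^M=\psi1_{\mathcal C_M}+\gamma(1-\psi)1_{\mathcal C_{M_0}},
$$

with $\gamma$ chosen so that $E_0\psi^M=E_0\psi$. Then $0\le\gamma\le CP_0(\mathcal C_M^c)$. We claim that

$$
E_K(\psi^M-\psi)\le\varepsilon_M\,\omega(K), \tag{13}
$$

where $\varepsilon_M\to0$ as $M\to\infty$, uniformly in $K$, $\psi$ and large $n$.

If $K\lambda_1\ge1/2$, the left side is at most $\gamma P_K(\mathcal C_{M_0})\le C\gamma\beta(K)$, by (12). If $K\lambda_1<1/2$, then

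$$
E_0(L_K-1)^2\le\prod(1-K^2\lambda_r^2)^{-1/2}-1\le CK^2 .
$$

By Cauchy–Schwarz the left side is then at most $CK\{P_0(\mathcal C_M^c)\}^{1/2}$. This proves (13).

*Step 2: a gain that does not vanish.* Put

$$
H_K=\frac{L_K-(1-K)^+}{\omega(K)},
$$

extended continuously to $K=0$. Then $E_0[(1_A-\psi)H_K]=\{\beta(K)-E_K\psi\}/\omega(K)$. Define

$$
V_n=\max_\psi\min_KE_0[(1_A-\psi)H_K]\ge0 .
$$

We show that $\liminf V_n>0$. Suppose instead that $V_n\to0$ along a subsequence. By the minimax theorem there are probabilities $\pi_n$ on $[0,\infty]$ such that

$$
\int E_0[(1_A-\psi)H_K]\,\pi_n(dK)\le V_n\quad\text{for every }\psi. \tag{14}
$$

Take $\psi=(1_A)^M$ with $\varepsilon_M\le1/8$. By (13) the integrand is at least $-1/8$. By (12) it is at least $1/2$ for $K\ge K_1$, where $K_1$ does not depend on $n$. Hence $\pi_n[0,K_1]\ge1/2$ eventually.

Pass to a further subsequence along which $t_n\to t$, each $\lambda_r$ converges, and $\pi_n(dK)/\beta(K)$ converges vaguely on $[0,\infty)$. The limit $\tilde\pi$ is nonzero. Choose $k$ so that the first $k$ limiting eigenvalues include three distinct values.

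For $y\in O=(0,\infty)^k$, put $y_r=1$ for $r>k$. Using the limiting eigenvalues, define

$$
\ell(K,y)=\sum_{r=1}^\infty\{w_ry_r-\log(1+K\lambda_r)\},\qquad B(y)=\sup_K\ell(K,y),
$$

$$
h(y)=\int\frac{e^{\ell(K,y)/2}-(1-K)^+}{\min(K,1)}\,\tilde\pi(dK).
$$

There is $M=M(y)$ such that, for each fixed $J\ge k$, the event

$$
N_J(y)=\mathcal C_M\cap\{|Y_r-y_r|\le1/J\ \text{for }r\le J\}
$$

has null probability bounded away from zero as $n\to\infty$. To see this, take $v=1$, require $|Z_r^2-y_r|\le1/(2J)$ for $r\le J$, and apply the law of the iterated logarithm to the remaining, independent $Z_r$.

On $N_J(y)$, summation by parts gives $\sum_{r>J}w_rY_r\le C_MKJ^{1-p}$. Let $n\to\infty$ and then $J\to\infty$. It follows from (1) that

$$
\{2\log L_K-\ell(K,y)\}/K\to0,
$$

uniformly on $N_J(y)$ and on bounded intervals of $K$. For large $K$, (10) shows that $\log L_K<0$, and (12) shows that $H_K$ is uniformly small. Hence $h(y)$ is finite and, uniformly on $N_J(y)$,

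$$
B\to B(y),\qquad \int H_K\,\pi_n(dK)\to h(y).
$$

Suppose $B(y)<t<B(y')$. For large $J$ and $n$, we have $N_J(y)\subset A$ and $N_J(y')\subset A^c$. Form $\psi$ from $1_A$ by moving a fixed positive amount of null acceptance probability from $N_J(y)$ to $N_J(y')$. Apply (14), let $n\to\infty$, divide by the amount moved, and let $J\to\infty$. The result is $h(y)\le h(y')$.

The function $B(y)$ is finite and convex, vanishes at $(1,\dots,1)$ and tends to infinity with $y_1$. So there is $\kappa$ with $h\le\kappa$ on $\{B(y)\le t\}$ and $h\ge\kappa$ on $\{B(y)>t\}$. There is also a point with $B(y)=t$, and it is a contact point. Since $w_r\le C\min(K,1)$, we may differentiate $h$ under the integral sign, and its gradient has the form required in Lemma 1. That lemma gives a contradiction.

*Step 3: construction of $B^*$.* Apply Step 1 to a $\psi$ attaining $V_n$, with $M$ so large that $\varepsilon_M\le\frac14\liminf V_n$. For large $n$, the resulting test satisfies (a) and never accepts outside $\mathcal C_M$.

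Now maximize $\min_KE_0[(1_A-\psi)H_K]$ among all $\psi\le1_{\mathcal C_M}$. The maximizer also satisfies (a). Each $H_K$ is a positive multiple of $h_K$ plus a constant, with coefficients continuous on $[0,\infty]$. As in Theorem 1, the minimax theorem and the Neyman–Pearson argument show that the maximizer is the indicator of $\mathcal C_M\cap\{h_\pi\le\kappa\}$ for some $\pi$ and $\kappa$. This defines $B^*$.

PROOF OF (b). By (9) and (10),

$$
\beta^*(K)\le P_K(\mathcal C_M)\le\exp\{-\tfrac12(p-1)um+o(m)\}.
$$

Conversely, suppose even that $v=1$ is known. Under the null, twice the log likelihood ratio is

$$
\sum\{w_rZ_r^2-\log(1+K\lambda_r)\}=-(p-1)um+o_P(m).
$$

So every test with size bounded away from 1 has type II error at least $\exp\{-\frac12(p-1)um-o(m)\}$. This proves the assertions about $B^*$.

For $B$, fix $p'\in(1,p)$. Use (11) with variances $1+K\lambda_r$ under $P$ and $\sigma_r^2=\min(p',1+K\lambda_r)$ under $Q$. Lemma 2(ii) applies, because $\sum(\sigma_r^2-1)=O(m)$. All $\tau_r$ lie in $(0,1]$, and only $O(m)$ of them differ from 1.

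Write $a(z)=z^p/(1+z^p)$ and $z_*=(p-1)^{-1/p}$, so that $pa(z_*)=1$. Taking Riemann sums and then letting $p'\uparrow p$ gives

$$
\limsup\frac{-2\log\beta(K)}{m}\le\int_0^{z_*}\{pa-1-\log(pa)\}\,dz .
$$

Integration by parts turns $-\int\log(pa)\,dz$ into $\int p(1-a)\,dz$. The right side therefore equals $(p-1)z_*=(p-1)^{1-1/p}$.

PROOF OF (c). Take $v=1$. For the first assertion put $j=\lceil(2L/\Delta)^{1/s}\rceil$. Then $j=o(n)$, and $\sum_{r>j}\theta_r^2\le n\Delta^2/4$ on $\Theta(\Delta)$. If $C'$ is large, $n\Delta^2>3M\sqrt{j\log\log(16j)}$. By Chebyshev's inequality, with probability tending to 1 uniformly on $\Theta(\Delta)$,

$$
\sum_{r\le j}Z_r^2\ge j+\tfrac12n\Delta^2,\qquad
\sum_{r>j}Z_r^2\le n-j+\tfrac14n\Delta^2+\frac n{\sqrt j}.
$$

For large $n$ these imply $S_j\ge n\Delta^2/3$, and so $B^*$ rejects.

For the second assertion, use Lemma 2(iii) with $k=\lfloor(nL^2)^{1/(2s+1)}\rfloor$. That alternative lies in $\Theta(\Delta)$ for $\Delta^2=\delta_1k/n$, which is of order $n^{-2s/(2s+1)}$.

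PROOF OF LEMMA 2. Fix $\delta\in(0,p-1)$. We first find $j_0$ and $\eta>0$ such that, for large $n$, $B\le t_n$ whenever

$$
S_j\le0\quad(j<j_0),\qquad S_j\le\min(\delta j,\eta n)\quad(j\ge j_0). \tag{15}
$$

Under (15),

$$
X\le\min\Bigl(\delta\sum b_r,\ C\eta n,\ CKj_0^{1-p}\Bigr).
$$

By (9) there are $m_0$ and $\gamma_0\in(0,1/2)$ such that the first bound is at most $(1-\gamma_0)D$ when $m_0\le m\le\gamma_0n$. Take $\eta$ so small that $C\eta\le\gamma_0$ and the second bound is at most $(1-\gamma_0)D$ when $m>\gamma_0n$. By (8),

$$
2\log L_K\le-D+X^+/(1-\gamma_0).
$$

This is nonpositive for $m\ge m_0$. For $m<m_0$ it is at most $Cm_0^pj_0^{1-p}$, which is less than $t_n$ if $j_0$ is large.

For any $\delta_2>0$, consider the event

$$
\sum_{r\le j}\xi_r^2\le\frac j{2p}\quad(j<j_0),\qquad
\sum_{r\le j}\xi_r^2\le(1+\delta_2)j\quad(\text{all }j).
$$

It has positive probability: require a long initial block of the $\xi_r$ to be small, and apply the strong law to the rest. In all three cases $\|Z\|^2/n\ge1-o_P(1)$.

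In cases (i) and (iii), this event therefore implies (15), apart from a set of vanishing probability, provided $\delta_1$ and $\delta_2$ are small enough.

In case (ii), choose $\delta$ and $\delta_2$ so that $p'(1+\delta_2)<1+\delta<p$. Then, apart from a set of vanishing probability, the event implies $S_j\le0$ for $j<j_0$ and $S_j\le\delta j$ for all $j$. Finally, $\max_jS_j\le o_P(n)$, because $\sum(\sigma_r^2-1)\xi_r^2=o_P(n)$. So (15) holds in this case also. This proves the lemma and Theorem 2. □

The theorem does not say that $B^*$ beats $B$ against every fixed $F$. If randomization is allowed, however, any loss can be made uniformly small. Given $\varepsilon\in(0,1)$, replace $\psi$ at the start of Step 3 by $(1-\varepsilon/2)1_A+(\varepsilon/2)\psi$. Take $M$ so large that $\varepsilon_M\le\frac18\varepsilon\liminf V_n$ and $\gamma\le\varepsilon/2$, and omit the final maximization. The resulting test has properties (a)–(c), with constants depending on $\varepsilon$. It rejects with probability at least $1-\varepsilon$ whenever $B$ rejects, so its power is at least $1-\varepsilon$ times that of $B$ under every distribution of the data.
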